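\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,bbm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\nh}{\hat n}
\newcommand{\Hh}{\hat H}

\begin{document}

\title{Sparse Regression Codes Achieve the Holevo Capacity with a Passive Receiver of Ideal Beam Splitters and Kerr Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Holevo capacity of the phase-insensitive bosonic Gaussian channel can be achieved, at every signal and noise level, by a fixed passive optical receiver. The receiver consists of ideal lossless beam splitters and Kerr cells, followed by on-off photodetectors. It has no light source, local oscillator or feedback. The code is a randomly drawn sparse regression code (SPARC), the receiver has one intensity-activated switch for each column of the design matrix, and the detector clicks display the message vector. For an arbitrary base matrix, we prove that the block error probability vanishes whenever a state evolution recursion succeeds. The recursion is that of spatially coupled SPARCs on the AWGN channel, with the inverse noise variance $1/\phi$ replaced by $\ln(1+1/\phi)$. Both spatial coupling and power allocation reach every rate below capacity. The receiver size is polynomial in the code length, with a degree that depends on the rate. We then introduce nested SPARCs, which carry the message in the positions of empty modes. They operate within $\Delta$ of capacity with a more elaborate passive receiver, and their code length, encoding cost and receiver size are all polynomial in $1/\Delta$.
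\end{abstract}

\section{Introduction}\label{sec:intro}

The optical counterpart of the additive white Gaussian noise (AWGN) channel is the bosonic Gaussian channel. A codeword $x\in\CC^n$ modulates $n$ modes of laser light, and the receiver obtains the coherent state
\begin{equation}\label{eq:channel}
\ket{y},\qquad y=x+w,\qquad w\sim\mc{CN}(0,NI_n).
\end{equation}
Amplitudes are measured at the receiver, and every codeword must satisfy $\|x\|^2\le nP$. This model covers loss, amplification and thermal noise, with $N=0$ for pure loss. The Holevo capacity, in nats per mode, is \cite{giovannetti2004,giovannetti2014}
\begin{equation}\label{eq:capacity}
\mc C=g(N+P)-g(N),
\end{equation}
where $g(\phi)=(1+\phi)\ln(1+\phi)-\phi\ln\phi$. Its derivative $g'(\phi)=\ln(1+1/\phi)$ appears throughout the paper.

The vector $y$ cannot be read off from $\ket y$, and finding a structured optical receiver that attains $\mc C$ is a long-standing problem \cite{guha2011}. Gaussian receivers fall short \cite{takeoka2014}. Interferometers combined with adaptive, destructive single-mode measurements do no better than measuring each mode separately \cite{rosati2017}. Adding a Kerr nonlinearity to Gaussian optics gives a universal gate set \cite{lloyd1999}, but universality supplies neither a design nor a useful bound on its size.

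Wilde et al.\ \cite{wilde2012} achieved the pure-loss capacity by testing the codewords one at a time, using displacements and a non-demolition vacuum test on all $n$ modes. They asked for an all-optical implementation, and for a way to avoid exponentially many tests. Polar codes were applied to the pure-loss channel in \cite{guhawilde2012}. Quantum message passing decodes certain symmetric pure-state channels on a quantum computer \cite{renes2017,mandal2026a}, and efficient entanglement generation over the pure-loss channel was recently obtained in \cite{mandal2026b}. None of these works gives a passive optical receiver that attains \eqref{eq:capacity}.

On the AWGN channel, the sparse regression codes (SPARCs) of Joseph and Barron achieve capacity with efficient decoders, using either power allocation \cite{joseph2014} or spatial coupling \cite{barbier2017,rush2021}. Our starting point is the work of Hsieh, Rush and Venkataramanan \cite{hsieh2018}, which describes both designs by a base matrix $W$. They showed that for large sections, the state evolution of approximate message passing (AMP) becomes a threshold rule. Column block $c$ is decoded once the average over $r$ of $W_{rc}/\phi_r$ exceeds $2R$, where $R$ is the rate and $\phi_r$ is the residual variance in row block $r$.

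A threshold rule is well suited to a quantum receiver. A test whose outcome is almost certain hardly disturbs the state, so the same light can be tested against every column of the design matrix. We show that passive optics can carry out both these tests and the cancellation of decoded columns, and that this suffices to reach $\mc C$.

\subsection{Structure of the paper and main contributions}

Section \ref{sec:code} describes the code. Section \ref{sec:receiver} defines passive receivers and builds one from the design matrix. Its main ingredient is an exact switch controlled by photon numbers (Lemma \ref{lem:switch}).

In Section \ref{sec:perf}, Theorem \ref{thm:main} bounds the block error probability for any base matrix whose state evolution succeeds. Proposition \ref{prop:capacity} shows that the $(\omega,\Lambda)$ base matrices of \cite{hsieh2018}, and also one-row base matrices, succeed at every $R<\mc C$.

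The size of this receiver is a polynomial in $n$ whose degree depends on $R$. Section \ref{sec:nested} removes this dependence with a new code. Theorem \ref{thm:poly} gives a passive receiver of size polynomial in $1/(\mc C-R)$. Section \ref{sec:example} contains a numerical example.

All results assume lossless components, the single-mode model of the Kerr effect, and known $N$ and $P$. The codes are obtained by random selection, and error probabilities are averaged over messages. We do not claim that the receivers can be built with present technology.

\emph{Notation}: We write $[k]=\{1,\dots,k\}$, and $\nh_i$ for the photon number operator of mode $i$. Positive constants $K,\kappa$ may change from line to line. We use three standard facts. A beam splitter network with unitary matrix $U$ maps $\ket y$ to $\ket{Uy}$. In the state $\ket y$, the photon counts in orthonormal modes $u_1,u_2,\dots$ are independent Poisson variables with means $|u_i^\dagger y|^2$. A mode with amplitude $\mc{CN}(0,\phi)$ has count distribution $p_\phi(k)=\phi^k/(1+\phi)^{k+1}$.

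\section{SPARC construction}\label{sec:code}

We use a complex version of the construction in \cite{hsieh2018}. The design matrix $A$ has $n$ rows, and $L$ sections of $M$ columns. A message is a vector $\beta\in\{0,1\}^{ML}$ with a single one in each section, so the rate satisfies $nR=L\ln M$. We call the $L$ selected columns \emph{true} and the others \emph{false}.

Let $W$ be a nonnegative $L_R\times L_C$ base matrix. The rows of $A$ form $L_R$ blocks of size $M_R=n/L_R$, and its sections form $L_C$ blocks of size $L/L_C$. If column $j$ lies in column block $c$, its part in row block $r$ is $\sqrt{E_{rc}}\,u_{rj}$, where
\begin{equation}\label{eq:energy}
E_{rc}=\frac{M_RW_{rc}}{L}=\frac{W_{rc}}{RL_R}\ln M .
\end{equation}
The vectors $u_{rj}$ are independent and uniform on the unit sphere of $\CC^{M_R}$.

We require the mean entry of $W$ to be strictly less than $P$. The encoder sends $x=A\beta$ if $\|A\beta\|^2\le nP$. Otherwise it sends $0$, and we count an error. We ignore rounding in $nR=L\ln M$, since all our conditions on $R$ are strict inequalities.

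\begin{defi}[\cite{hsieh2018}]\label{def:band}
The $(\omega,\Lambda)$ base matrix of power $P'$ has $L_C=\Lambda$ and $L_R=\Lambda+\omega-1$. Its entries are $W_{rc}=P'L_R/\omega$ for $c\le r<c+\omega$, and zero elsewhere.
\end{defi}

\section{Passive optical decoder}\label{sec:receiver}

\begin{defi}\label{def:passive}
A \emph{passive receiver} applies a fixed sequence of components to the received modes and to extra modes that start in the vacuum. Each component is either a beam splitter (any $2\times2$ unitary on two modes) or a Kerr cell $\exp(\mathrm i\chi\nh_i\nh_j)$, where $\chi$ is real and $i=j$ is allowed. At the end, on-off detectors report which of some designated modes are nonempty. The \emph{size} is the number of components and detectors.
\end{defi}

Every component conserves the total photon number. In particular, an unknown carrier phase common to all modes does not affect the output.

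\subsection{A switch controlled by photon numbers}

\begin{lem}\label{lem:switch}
Consider $d$ disjoint pairs of modes. Let $\Hh=\sum_j h_j\nh_j$ have nonnegative integer weights, $s\ge1$ of them nonzero, such that the two modes of each pair have equal weight (possibly zero). Let $f:\{0,\dots,q-1\}\to\{0,1\}$. There is a circuit of $O(qds)$ components that exchanges the two modes of every pair when $f(\Hh\bmod q)=1$, and is the identity when $f(\Hh \bmod q)=0$. It uses one spare mode, which starts and ends in the vacuum. Its Kerr cells have $|\chi|\le2\pi\max_jh_j/q$.
\end{lem}

\begin{rem}
The switch is exact and adds no phases, so it preserves superpositions of photon numbers. It combines the Kerr interferometer of \cite{milburn1989} with the factorization used for lattice filters \cite{vaidyanathan1993} and quantum signal processing \cite{low2016}.
\end{rem}

\begin{IEEEproof}
Exchanges preserve $\Hh$, so we may treat one pair $(a,b)$ at a time. A balanced beam splitter on $(a,b)$ commutes with $\Hh$, and conjugates the exchange into a sign change of mode $b$. It therefore suffices to perform this sign change conditionally.

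Include the spare mode $e$ in $\Hh$, with the weight of $b$. Beam splitters on $(b,e)$ then commute with $\Hh$. The operator $\exp(2\pi\mathrm i\Hh\nh_b/q)$ is a product of at most $s+1$ Kerr cells. On the eigenspace $\Hh=k$, it acts on $(b,e)$ as the beam splitter $\mathrm{diag}(z,1)$ with $z=z_k:=e^{2\pi\mathrm ik/q}$.

Let $U(z)$ be a $2\times2$ matrix polynomial that is unitary for $|z|=1$. Its determinant is a monomial, say of degree $D$. If $D>0$, choose a unit vector $v$ with $v^\dagger U(0)=0$. Then $(I-vv^\dagger+z^{-1}vv^\dagger)U(z)$ is a polynomial of the same kind, with $D$ reduced by one. If $D=0$, then $U^{-1}=U^\dagger$ is a polynomial in both $z$ and $z^{-1}$, so $U$ is constant. Thus $U$ is a product of constant unitaries and $D$ copies of $\mathrm{diag}(z,1)$. A circuit of $O((D+1)s)$ components therefore applies $U(z_k)$ on each eigenspace $\Hh=k$.

For $|z|=1$, define
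\[
t(z)=\sum_{k:f(k)=0}\Big|\frac1q\sum_{j=0}^{q-1}(z/z_k)^j\Big|^2 .
\]
The same sum over all $k$ equals one, so $0\le t\le1$. Also $t(z_k)=1-f(k)$. By the Fej\'er--Riesz theorem, some polynomial $r$ of degree at most $2q-2$ has $|r|^2=1-t^2$ on the circle. Take
\[
U(z)=z^{2q}\begin{pmatrix}t&-\bar r\\ r&t\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
so that $D=4q$. The matrix $U(z_k)$ is scalar if $f(k)=0$ and antidiagonal if $f(k)=1$. Hence $U^{-1}ZUZ$ equals $(-1)^{f(k)}I$ at $z_k$. This is the required sign change, and it leaves $e$ empty.
\end{IEEEproof}

\subsection{The receiver}\label{subsec:receiver}

The receiver has one \emph{tap} for each column of $A$, and the light meets the taps in column order. The order of the column blocks, a margin $\delta>0$, and positive rational weights $\theta_{rc}$ will be chosen in Section \ref{sec:perf}. For a given $c$, sums and products over $r$ run over the rows with $W_{rc}>0$. Let
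\begin{equation}\label{eq:nu}
\nu_c=\frac1{RL_R}\sum_rW_{rc}\theta_{rc},\quad\text{so}\quad
\sum_r\theta_{rc}E_{rc}=\nu_c\ln M.
\end{equation}
The tap for column $j$ in block $c$ has three parts.
\begin{enumerate}
\item For each $r$ with $W_{rc}>0$, at most $M_R$ beam splitters rotate $u_{rj}$ onto one physical mode $a_r$. This mode is paired with a new vacuum mode $b_r$.
\item Let $\Hh_j=\sum_r\theta_{rc}(\nh_{a_r}+\nh_{b_r})$. A switch does nothing if $\Hh_j\le(1+\delta)\ln M$. It exchanges every $a_r$ with $b_r$ if $(1+\delta)\ln M<\Hh_j\le2\nu_c\ln M$.
\item The rotations are undone. The modes $b_r$ go to on-off detectors.
\end{enumerate}
The switch is obtained from Lemma \ref{lem:switch} applied to $h\Hh_j$, where $h$ is a common denominator of the weights. We take $q=\lfloor2h\nu_c\ln M\rfloor+1$ and $f(k)=\mathbbm 1\{k>h(1+\delta)\ln M\}$. The estimate is $\widehat\beta_j=1$ if some detector of tap $j$ clicks, and $\widehat\beta_j=0$ otherwise.

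\emph{Interpretation of the receiver}: A tap is transparent to weak light and diverts bright light. A true column focuses of order $\ln M$ photons onto its tap. Diverting them both announces the column and removes its interference. The network thus performs a form of matching pursuit \cite{mallat1993} on a vector that it never measures. The impossibility result of \cite{rosati2017} does not apply, because a tap that stays silent returns its modes to the circuit.

\section{Performance of the decoder}\label{sec:perf}

\subsection{State evolution}

Set $\psi_c^0=1$ for $c\in[L_C]$. For $t\ge0$, let
\begin{align}
\phi_r^t&=N+\frac1{L_C}\sum_{c}W_{rc}\psi_c^t,\label{eq:se1}\\
\psi_c^{t+1}&=1-\mathbbm 1\Big\{\frac1{L_R}\sum_rW_{rc}\ln\Big(1+\frac1{\phi_r^t}\Big)>R\Big\},\label{eq:se2}
\end{align}
with $\ln(1+1/0)=\infty$. We say that state evolution \emph{succeeds} if $\psi^t=0$ for some $t$.

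\begin{rem}
The recursion in \cite[Lemma 1]{hsieh2018} has $1/\phi$ in place of $\ln(1+1/\phi)$, and has $2R$ because its channel is real. Heterodyne detection adds one unit of noise, so following it by AMP would give $1/(1+\phi)<\ln(1+1/\phi)$. The quantity $\ln(1+1/\phi)$ is the known capacity per photon in thermal noise $\phi$, which is approached by rare bright pulses \cite{jarzyna2017,ding2019}.
\end{rem}

\begin{lem}\label{lem:order}
State evolution succeeds if and only if the column blocks can be ordered so that, for every $c$,
\begin{equation}\label{eq:cond}
\frac1{L_R}\sum_rW_{rc}\,g'(\phi_{rc})>R,\quad
\phi_{rc}:=N+\frac1{L_C}\sum_{c'\ge c}W_{rc'}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Since $g'$ is decreasing, $\psi^t$ is nonincreasing in $t$. If the recursion succeeds, order the blocks by the time at which they reach zero. If block $c$ does so at time $t+1$, then $\phi_r^t\ge\phi_{rc}$, which gives \eqref{eq:cond}. Conversely, \eqref{eq:cond} implies by induction that $\psi_c^t=0$ for $c\le t$.
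\end{IEEEproof}

We fix such an order. Since \eqref{eq:cond} is strict, we can choose $\delta>0$ and rational weights with
\begin{equation}\label{eq:weights}
0<\theta_{rc}<g'(\phi_{rc}+\delta),\qquad \nu_c>1+\delta .
\end{equation}

\subsection{Error probability}

\begin{thm}\label{thm:main}
Fix $N\ge0$, $P>0$, $R>0$, and a base matrix $W$ with mean entry less than $P$. Suppose that state evolution succeeds. Then the passive receiver of Section \ref{subsec:receiver}, with parameters \eqref{eq:weights}, satisfies
\begin{equation}\label{eq:bound}
\Pr(\text{error})\le K\big(n^{-1}+L^2M^{-\kappa}\big)
\end{equation}
on average over $A$. Its size is at most $KnML$. It has at most $KML\ln M$ Kerr cells, each with $|\chi|\le K/\ln M$. The constants $K,\kappa>0$ do not depend on $n,L,M$.
\end{thm}

\begin{rem}
With $M=\lceil L^{3/\kappa}\rceil$, the block error probability is $O(1/L)$ and the size is polynomial in $n$. No outer code is needed. The size bound is of the same order as the number of entries of $A$.
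\end{rem}

\begin{IEEEproof}
There are $ML$ taps. Each has $O(n)$ beam splitters outside its switch. By Lemma \ref{lem:switch}, the switch has $O(\ln M)=O(n)$ components, with $|\chi|=O(1/\ln M)$. This proves the claims on size. To prove \eqref{eq:bound}, we may assume $M_R\ge2$. Fix $\beta$ and let $y=A\beta+w$.

1) \emph{Reduction to a classical trajectory.} We use Gao's union bound \cite{gao2015}: for a unit vector $\Psi$ and orthogonal projections $\Pi_j$,
\begin{equation}\label{eq:gao}
\|\Pi_J\cdots\Pi_1\Psi\|^2\ge1-4\sum_j\|(I-\Pi_j)\Psi\|^2 .
\end{equation}
Our operators preserve the finite-dimensional spaces of fixed total photon number, so the finite-dimensional statement suffices.

For a false column $j$, let $\Pi_j$ project onto the event that the switch does nothing, and let $V_j=I$. For a true column, let $\Pi_j$ project onto the event that it exchanges, and let $V_j$ be the unconditional exchange. In both cases we conjugate by the rotations of the tap. The modes $b_r$ start empty, and an exchange requires $\Hh_j>0$. So a tap clicks exactly when it exchanges. Given $A$ and $w$, the probability that $\widehat\beta=\beta$ is therefore
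\[
\|V_{ML}\Pi_{ML}\cdots V_1\Pi_1\Psi\|^2,
\]
where $\Psi$ is $\ket y$ together with the vacuum modes. Apply \eqref{eq:gao} to the projections $\Pi_j$ conjugated by $V_{j-1}\cdots V_1$. The error probability is at most $4\sum_j\epsilon_j$, where
\[
\epsilon_j=\|(I-\Pi_j)V_{j-1}\cdots V_1\Psi\|^2 .
\]
Each $V_j$ is a beam splitter network, so $V_{j-1}\cdots V_1\Psi$ is a coherent state. Its amplitude in row block $r$ is
\begin{equation}\label{eq:traj}
v_{rj}=G_{rj}y_r .
\end{equation}
Here $y_r$ is the $r$th block of $y$, and $G_{rj}$ is the ordered product of the projections $I-u_{ri}u_{ri}^\dagger$ over the true columns $i<j$ that meet row block $r$. This trajectory does not depend on the false columns.

2) \emph{A good event.} Choose $\varepsilon\in(0,1/3)$ such that $\varepsilon\phi_{r1}\le\delta/2$ for all $r$ and $(1-\varepsilon)^2\nu_c>1+\delta$ for all $c$. Let $\mc G$ be the event that
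\begin{gather}
\|A\beta\|^2\le nP,\quad \|y_r\|^2\le M_R(\phi_{r1}+\delta/2)\ \ \forall r,\label{eq:gooda}\\
\big||u_{rj}^\dagger v_{rj}|^2-E_{rc}\big|\le\varepsilon E_{rc},\label{eq:goodb}
\end{gather}
where \eqref{eq:goodb} is required for every true column $j$, in block $c$ say, and every $r$ with $W_{rc}>0$.

The vector $y_r$ is a sum of independent, unitarily invariant vectors $z_i$. All except the noise have fixed norm, and $\E\|y_r\|^2=M_R\phi_{r1}$. The cross terms $2\,\mathrm{Re}\,z_i^\dagger z_k$ in $\|y_r\|^2$ are uncorrelated, with variances $2\,\E\|z_i\|^2\,\E\|z_k\|^2/M_R$. Hence $\|y_r\|^2$ has variance $O(n)$, and the same holds for $\|A\beta\|^2$. By Chebyshev's inequality, \eqref{eq:gooda} fails with probability $O(1/n)$.

For \eqref{eq:goodb}, write $u=u_{rj}$, $G=G_{rj}$ and $y^-=y_r-\sqrt{E_{rc}}\,u$. Let $S$ be the span of the earlier true vectors in row block $r$. Then $u$ is independent of $(G,y^-,S)$, and
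\begin{equation}\label{eq:split}
u^\dagger v_{rj}=\sqrt{E_{rc}}\,u^\dagger Gu+u^\dagger Gy^- .
\end{equation}
The contraction $G$ preserves $S$ and is the identity on $S^\perp$. So $|u^\dagger Gu-1|\le2\|u_S\|^2$, where $u_S$ is the projection of $u$ onto $S$. For a fixed vector $z$ and any $s>0$,
\[
\Pr\Big(|u^\dagger z|^2>\frac{s\|z\|^2}{M_R}\Big)\le\Big(1-\frac s{M_R}\Big)_+^{M_R-1}\le e^{-s/2}.
\]
Apply this with $s=\xi\ln M$ to $Gy^-$ and to an orthonormal basis of $S$, which has fewer than $L$ elements. Outside an event of probability $LM^{-\xi/2}$, and when \eqref{eq:gooda} holds, we get
\[
\|u_S\|^2\le\xi RL_R,\qquad |u^\dagger Gy^-|^2\le K\xi\ln M .
\]
By \eqref{eq:energy} and \eqref{eq:split}, a small enough constant $\xi$ gives \eqref{eq:goodb}. Summing over $j$ and $r$, we find $\Pr(\mc G^c)\le K(n^{-1}+L^2M^{-\kappa})$.

3) \emph{True columns.} Work on $\mc G$. In the coherent state \eqref{eq:traj}, the counts in the modes $a_r$ are Poisson, with means within a factor $1\pm\varepsilon$ of $E_{rc}=\Theta(\ln M)$. By the Chernoff bound, all counts are within a factor $1\pm\varepsilon$ of their means, except with probability $KM^{-\kappa}$. In that case \eqref{eq:nu} gives $(1+\delta)\ln M<\Hh_j\le2\nu_c\ln M$. Hence $\epsilon_j\le KM^{-\kappa}$.

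4) \emph{False columns.} Each projection in \eqref{eq:traj} lowers the squared norm by $|u_{ri}^\dagger v_{ri}|^2$. So on $\mc G$, for $j$ in block $c$,
\[
\frac{\|v_{rj}\|^2}{M_R}\le\phi_{r1}+\frac\delta2-(1-\varepsilon)(\phi_{r1}-\phi_{rc})\le\phi_{rc}+\delta .
\]
Condition on $w$ and the true columns, which determine $\mc G$ and the trajectory. For a false column, the vectors $u_{rj}$ are still independent and uniform. A uniform unit vector $u\in\CC^{M_R}$ satisfies
\[
\E|u^\dagger v|^{2k}=\frac{k!\,\|v\|^{2k}}{M_R\cdots(M_R+k-1)}\le k!\Big(\frac{\|v\|^2}{M_R}\Big)^k .
\]
A Poisson variable $X$ with mean $\lambda$ has $\E e^{\theta X}=\exp(\lambda(e^\theta-1))$. Expanding this exponential, we obtain
\[
\E\,e^{\Hh_j}\le\prod_r\frac1{1-(e^{\theta_{rc}}-1)(\phi_{rc}+\delta)}\le K .
\]
The geometric series converge because $\theta_{rc}<g'(\phi_{rc}+\delta)$. This is the origin of the logarithm in \eqref{eq:se2}. Markov's inequality now gives $\E[\epsilon_j\mathbbm 1_{\mc G}]\le KM^{-1-\delta}$.

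There are $L$ true columns and fewer than $ML$ false ones. The error probability is thus at most $\Pr(\mc G^c)+KL(M^{-\kappa}+M^{-\delta})$, which proves \eqref{eq:bound}.
\end{IEEEproof}

\subsection{State evolution analysis}

\begin{prop}\label{prop:capacity}
Let $N\ge0$, $P>0$ and $0<R<\mc C$. State evolution succeeds for some base matrix of each of the following types, with mean entry less than $P$:
\begin{enumerate}
\item an $(\omega,\Lambda)$ base matrix;
\item a base matrix with one row.
\end{enumerate}
\end{prop}

\begin{rem}
Together with Theorem \ref{thm:main}, this shows that SPARCs with passive receivers achieve the Holevo capacity. In the first design, each tap involves only $\omega$ adjacent row blocks. In the second, each tap inspects a single mode of the signal.
\end{rem}

\begin{IEEEproof}
1) Take power $P'<P$ and let $\vartheta=(\Lambda+\omega-1)/\Lambda$. In the natural order, $\phi_{rc}\le N+i\vartheta P'/\omega$ for $r=c+i-1$, $i\in[\omega]$. The left side of \eqref{eq:cond} is therefore at least
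\begin{equation}\label{eq:bandrate}
\frac{P'}\omega\sum_{i=1}^\omega g'\Big(N+\frac{i\vartheta P'}\omega\Big)
\ge\frac1\vartheta\int_{\vartheta P'/\omega}^{\vartheta P'(1+1/\omega)}\!\!g'(N+s)\,ds .
\end{equation}
This tends to $\mc C$ as $\omega\to\infty$, $\Lambda/\omega\to\infty$ and $P'\uparrow P$.

2) Choose $N'>N$ and $P'<P$ with $\mc C':=g(N'+P')-g(N')>R$. Define $s_1>\dots>s_{\Lambda+1}$ by $g(s_c)=g(N')+\mc C'(\Lambda+1-c)/\Lambda$. Let $W_{1c}=\Lambda(s_c-s_{c+1})$ for $c\in[\Lambda]$. The mean entry is $P'$, and $\phi_{1c}\le s_c$. By concavity, $W_{1c}\,g'(s_{c+1})\ge\mc C'$, so
\[
W_{1c}\,g'(\phi_{1c})\ge\mc C'\,g'(s_c)/g'(s_{c+1}).
\]
Since $g'$ is positive and continuous on $[N',N'+P']$, the ratio tends to one uniformly in $c$ as $\Lambda\to\infty$.
\end{IEEEproof}

\section{Polynomial gap to capacity}\label{sec:nested}

The exponent $\kappa$ in our bound tends to zero as $R\to\mc C$. A different code avoids this, within the same class of receivers.

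\begin{thm}\label{thm:poly}
For every $N\ge0$ and $P>0$ there is a constant $K$ with the following property. For all sufficiently small $\Delta>0$, there exist a code for \eqref{eq:channel} of rate at least $\mc C-\Delta$ and a passive receiver with average error probability at most $\Delta$. The code length, the number of arithmetic operations for encoding, and the size of the receiver are at most $\Delta^{-K}$. The decoded message is the list of labels of the detectors that click.
\end{thm}

\begin{rem}
The capacity of $d$ modes with total signal energy $E$ is $\mc I(d)=d\,[g(N+E/d)-g(N)]$. The sum in \eqref{eq:bandrate} approximates the integral of its derivative in $E$. The new code uses the derivative in $d$:
\begin{equation}\label{eq:deriv}
\begin{split}
\mc I'(d)&=g(N+E/d)-g(N)-(E/d)\,g'(N+E/d)\\
&=D(p_N\,\|\,p_{N+E/d}).
\end{split}
\end{equation}
This is a relative entropy between two photon count distributions, so a classical code can attain it. The message will specify, a few at a time, the dimensions that contain no signal.
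\end{rem}

Carrying bits in the positions of inactive modes is known as index modulation (see, e.g., \cite{fazeli2022}). Here we nest it across changes of basis, and protect each layer by multilevel coding \cite{imai1977} with polar codes \cite{arikan2009}. We use the following consequence of the moderate deviations bound of \cite{mondelli2016}, whose constants are independent of the channel (see also \cite{guruswami2015}).

\emph{Polar coding bound}: There are absolute constants $\gamma>0$ and $L_0$ such that the following holds for every binary-input symmetric memoryless channel, of capacity $I$, and every power of two $L\ge L_0$. Some polar code of length $L$ has rate at least $I-L^{-\gamma}$. Its error probability under successive cancellation is at most $\exp(-L^\gamma)$, whichever codeword is sent.

\subsection{Nested SPARCs}

We first construct a \emph{frame} of $m$ modes, for large $m$. Let $E=mP-1$. Let $M=2^\mu$ be the largest power of two not exceeding $m^{1/4}$. Start with $d_1=m$. While $d_t>m^{3/4}$, let $L_t$ be the largest power of two not exceeding $d_t/M$, and set $d_{t+1}=d_t-L_t$. This gives $T\le m$ layers, with $L_t\ge\sqrt m/2$ and $1\le d_{T+1}\le m^{3/4}$.

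Divide the first $ML_t$ coordinates of $\CC^{d_t}$ into $L_t$ sections, and label the positions in each section by $\mu$ bits. The message of layer $t$ selects one position in each section. For each $i\in[\mu]$, the $i$th bits of the selected labels form a word of a polar code, chosen below. Let $S_t$ be the $d_t\times d_{t+1}$ matrix that inserts zeros at the selected positions. The frame is $x_1$, where
\begin{equation}\label{eq:nested}
x_{T+1}=\rho\,e_1,\qquad x_t=S_tU_t\,x_{t+1}.
\end{equation}
Here $e_1$ is the first coordinate vector, $U_t$ is a Haar unitary of order $d_{t+1}$, and $\rho^2/E$ is uniform on $[1-1/m,1]$. These are drawn independently, once, as part of the code. Every frame has energy at most $E$.

\begin{lem}\label{lem:nested}
The polar codes can be chosen so that a frame carries at least $m(\mc C-m^{-\kappa})$ nats, for an absolute $\kappa>0$ and all large $m$, and the following holds. For each $t$, a Boolean circuit of size $m^{O(1)}$ recovers the message of layer $t$ from the photon counts, modulo $m^2$, of $\ket{x_t+w_t}$, where $w_t\sim\mc{CN}(0,NI_{d_t})$. For every message, its error probability averaged over the code is at most $\exp(-m^{\kappa})$.
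\end{lem}

\begin{IEEEproof}
1) \emph{Comparison with a Gaussian vector.} Let $d=d_{t+1}$ and $P_t=E/d$. For a fixed message, $U_tx_{t+1}$ has a uniform direction, independent of its norm. Its squared norm divided by $E$ has density $m$ on $[1-1/m,1]$. For a $\mc{CN}(0,P_tI_d)$ vector, the corresponding density on this interval is
\[
\frac{d^ds^{d-1}e^{-ds}}{(d-1)!}\ge\frac{\sqrt d}{e}\Big(1-\frac1m\Big)^{m-1}\ge e^{-2}.
\]
We may thus treat $U_tx_{t+1}$ as Gaussian, at the cost of a factor $e^2m$ in the error probability. The counts are then independent, with law $p_N$ at the selected positions and $p_{N+P_t}$ elsewhere. They are all below $m^2$ except with probability $e^{-\Omega(m)}$.

2) \emph{Binary channels.} The ratio $\lambda(k)=p_N(k)/p_{N+P_t}(k)$ is largest at $k=0$, so it is at most $1+P_t$. Give a position with count $k$ the score $\lfloor m\lambda(k)\rfloor+1$. Suppose that the first $i-1$ bits of the selected label in a section are known. For $b\in\{0,1\}$, let $Z_b$ be the total score of the positions whose labels continue these bits with $b$.

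The law of $(Z_0,Z_1)$ depends only on the $i$th selected bit $b_i$, and flipping this bit exchanges the two sums. This defines a symmetric channel with $m^{O(1)}$ outputs, which is memoryless across sections. Bounding conditional entropy by cross-entropy, its capacity satisfies
\[
I_{t,i}\ge\ln2+\E\ln\frac{Z_{b_i}}{Z_0+Z_1}.
\]
The product of these ratios over $i$ is the score of the selected position divided by the total score of the section. The logarithm of the former has mean at least $\ln m+D(p_N\|p_{N+P_t})$. The latter has mean at most $m(M+P_t)+M$, since $\lambda$ has mean one under $p_{N+P_t}$. By Jensen's inequality and \eqref{eq:deriv},
\begin{equation}\label{eq:layer}
\sum_{i=1}^\mu I_{t,i}\ge\mc I'(d_{t+1})-\frac{P_t}M-\frac1m .
\end{equation}

3) \emph{Decoding.} Round the transition probabilities of each channel to multiples of $2^{-m}$, preserving symmetry. This changes capacities and block error probabilities by $e^{-\Omega(m)}$. Choose the codes by applying the polar coding bound to the rounded channels, and decode the levels $i=1,\dots,\mu$ in turn. The scores can be tabulated, and successive cancellation can be run exactly on integers of $m^{O(1)}$ bits. This gives a circuit of polynomial size. A union bound over the levels, multiplied by $e^2m$, gives the stated error probability.

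4) \emph{Rate.} Since $\mc I$ is concave and increasing,
\[
\sum_tL_t\,\mc I'(d_{t+1})\ge\mc I(m)-\mc I(m^{3/4})=m\mc C-O(m^{3/4}\ln m).
\]
Also $L_t/d_{t+1}\le2\ln(d_t/d_{t+1})$, so $\sum_tL_tP_t/M\le2(E/M)\ln m=O(m^{3/4}\ln m)$. As $\sum_tL_t\le m$, the polar codes lose a further $\mu\sum_tL_t^{1-\gamma}=O(m^{1-\gamma/2}\ln m)$ nats. Multiplying \eqref{eq:layer} by $L_t$ and summing completes the proof.
\end{IEEEproof}

\subsection{A passive receiver for nested SPARCs}

Measuring the counts in one layer would destroy the later layers. Instead, we evaluate the circuits of Lemma \ref{lem:nested} coherently, as is done with classical polar decoders in \cite{renes2012}. The receiver has no light source, so both its memory and its output must be made from received light.

\begin{IEEEproof}[Proof of Theorem \ref{thm:poly}]
Let $q=m^2$. By fixing surplus information bits to zero, we may assume that a frame carries at most $m\mc C$ nats.

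1) \emph{Memory.} The transmitter sends $Q$ pilot modes of amplitude $\sqrt m$, where $Q$ is fixed below. The receiver pairs each with a vacuum mode. Such a pair stores one bit, according to which of its modes holds the light. Call a pair or a mode \emph{valid} if it holds between $1$ and $q-1$ photons. A pilot is valid except with probability $e^{-\Omega(m)}$.

A NOT gate exchanges the two modes of a pair. Lemma \ref{lem:switch} gives three further operations, each of size $O(q^2)$:
\begin{itemize}
\item flipping a bit according to one binary digit of $\nh_j\bmod q$, by taking $\Hh=\nh_j$;
\item exchanging two modes if a valid control bit is one, by taking $\Hh=\nh'$, the photon number of the mode that represents one;
\item a Toffoli gate with two valid controls, by taking $\Hh=\nh'+q\nh''$ and modulus $q^2$.
\end{itemize}
These operations permute the photon number basis without phases. The light of each pilot stays within its own pair.

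2) \emph{One layer.} The receiver copies the counts of the $d_t$ active modes into work bits. It evaluates the circuit of Lemma \ref{lem:nested} reversibly \cite{bennett1973} and adds the result to a message register. It then undoes the evaluation and the copying.

Next it moves the selected mode of each section to the end of that section. This takes $M-1$ controlled exchanges of adjacent modes, whose control bits are computed from the register and then uncomputed. The last mode of each section is set aside. The remaining $d_{t+1}$ modes pass through $U_t^\dagger$, which takes $O(m^2)$ beam splitters \cite{reck1994}.

All layers together need at most $m^b$ bits, for an absolute integer $b$ and large $m$. We set $Q=m^b$.

3) \emph{Output.} If all layers are decoded correctly, the first active mode has amplitude $\rho+\mc{CN}(0,N)$. Split it equally into $J=\lceil m/(a\ln m)\rceil$ pulses, where $a$ is a constant. Except with probability $e^{-\Omega(m)}$, each pulse has mean photon number at least $(aP/8)\ln m$, and the total count is below $q$. So all pulses are valid except with probability $m^{1-aP/8}+e^{-\Omega(m)}$.

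Divide the message register into $J$ strings of at most $a\mc C\log_2m+1$ bits. A binary tree of controlled exchanges sends each pulse to the leaf labelled by its string. Each tree has at most $2m^{a\mc C}$ leaves. For each leaf and each one in its label, a switch flips the corresponding register bit if the leaf is occupied. This returns the register to zero. The leaves then go to on-off detectors, and the pilots are ready for another frame.

4) \emph{Rate and size.} A codeword consists of the $Q$ pilots and $F=Qm$ frames. Its energy is at most $Qm+F(mP-1)=FmP$, and its length is $n=Fm+Q$. So the power constraint holds, and the rate is $\mc C-O(m^{-\kappa})$. The length, the cost of evaluating \eqref{eq:nested} for all frames, and the receiver size are polynomial in $m$.

5) \emph{Error probability.} The receiver is a product of $s=F(T+1)$ unitary steps $X_i$, one for each layer and each output stage. Fix the message, code and noise. Let $V_i$ be the beam splitter network that performs step $i$ using the true message in place of the computed one. It sets or clears the register by unconditional NOT gates. Let $\Psi_i=V_i\cdots V_1\Psi_0$, where $\Psi_0$ is the input state.

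Each $\Psi_i$ is a coherent state. Before layer $t$ of a frame, its active modes have amplitude $x_t+w_t$. The vector $w_t$ is obtained from the noise by rotations and deletions of coordinates. It is therefore $\mc{CN}(0,NI_{d_t})$ given the code and message.

The operators $X_i$ and $V_i$ agree on the part of $\Psi_{i-1}$ in which all pilots are valid and, in addition, the Boolean circuit is correct (for a layer) or all pulses are valid (for an output stage). Let $\epsilon_i$ be the squared norm of the remaining part. By telescoping,
\[
\|X_s\cdots X_1\Psi_0-\Psi_s\|\le2\sum_i\sqrt{\epsilon_i}.
\]
The state $\Psi_s$ gives the correct clicks unless some pulse is empty, which has probability at most $\sum_i\epsilon_i$. The error probability is thus at most $(3\sum_i\sqrt{\epsilon_i})^2\le9s\sum_i\epsilon_i$.

Average over the noise and the code. Lemma \ref{lem:nested} and steps 1) and 3) give $\E\epsilon_i\le2m^{1-aP/8}$ for large $m$. Since $s\le m^{b+3}$, a large enough constant $a$ makes the average error probability at most $1/m$. Some choice of $\rho,U_1,\dots,U_T$ does at least as well, on average over messages. Taking $m$ to be a suitable fixed power of $\lceil1/\Delta\rceil$ completes the proof.
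\end{IEEEproof}

\section{Numerical example and discussion}\label{sec:example}

Consider the pure-loss channel with $P=1$, for which $\mc C=2$ bits per mode. Homodyne detection achieves $\frac12\log_25\approx1.16$ bits, and heterodyne detection achieves $1$ bit. For the base matrix with $\omega=6$ and $\Lambda=32$ simulated in \cite{hsieh2018}, the sum in \eqref{eq:bandrate} tends to about $1.508$ bits as $P'\uparrow1$. By Theorem \ref{thm:main}, this base matrix supports $1.5$ bits per mode with a passive receiver. This is a statement about large $M$ and $L$. We have not evaluated performance at finite lengths.

The two receivers have different strengths. The first is a chain of taps with weak Kerr cells and no logic, but our bound requires very large sections near capacity. The second has size polynomial in $1/\Delta$, but the degree is large and the network emulates a reversible computation. We do not know whether a receiver as simple as the first can have the scaling of the second. The effect of loss inside the receiver, and of the noise that accompanies a physical Kerr medium \cite{shapiro2006}, also remains open.

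\begin{thebibliography}{99}

\bibitem{giovannetti2004}
V.~Giovannetti, S.~Guha, S.~Lloyd, L.~Maccone, J.~H. Shapiro, and H.~P. Yuen, ``Classical capacity of the lossy bosonic channel: The exact solution,'' {\em Phys. Rev. Lett.}, vol.~92, 027902, 2004.

\bibitem{giovannetti2014}
V.~Giovannetti, R.~Garc\'ia-Patr\'on, N.~J. Cerf, and A.~S. Holevo, ``Ultimate classical communication rates of quantum optical channels,'' {\em Nature Photonics}, vol.~8, pp.~796--800, 2014.

\bibitem{guha2011}
S.~Guha, ``Structured optical receivers to attain superadditive capacity and the Holevo limit,'' {\em Phys. Rev. Lett.}, vol.~106, 240502, 2011.

\bibitem{takeoka2014}
M.~Takeoka and S.~Guha, ``Capacity of optical communication in loss and noise with general Gaussian receivers,'' {\em Phys. Rev. A}, vol.~89, 042309, 2014.

\bibitem{rosati2017}
M.~Rosati, A.~Mari, and V.~Giovannetti, ``The capacity of coherent-state adaptive decoders with interferometry and single-mode detectors,'' arXiv:1703.05701, 2017.

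\bibitem{lloyd1999}
S.~Lloyd and S.~L. Braunstein, ``Quantum computation over continuous variables,'' {\em Phys. Rev. Lett.}, vol.~82, pp.~1784--1787, 1999.

\bibitem{wilde2012}
M.~M. Wilde, S.~Guha, S.-H. Tan, and S.~Lloyd, ``Explicit capacity-achieving receivers for optical communication and quantum reading,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{guhawilde2012}
S.~Guha and M.~M. Wilde, ``Polar coding to achieve the Holevo capacity of a pure-loss optical channel,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{renes2017}
J.~M. Renes, ``Belief propagation decoding of quantum channels by passing quantum messages,'' {\em New J. Phys.}, vol.~19, 072001, 2017.

\bibitem{mandal2026a}
A.~Mandal and H.~D. Pfister, ``Belief propagation with quantum messages for symmetric $q$-ary pure-state channels,'' arXiv:2601.21330, 2026.

\bibitem{mandal2026b}
A.~Mandal, C.~Piveteau, H.~D. Pfister, and J.~M. Renes, ``Efficient capacity-achieving entanglement generation with application to pure-loss bosonic channels,'' arXiv:2610.03674, 2026.

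\bibitem{joseph2014}
A.~Joseph and A.~R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' {\em IEEE Trans. Inf. Theory}, vol.~60, pp.~919--942, 2014.

\bibitem{barbier2017}
J.~Barbier and F.~Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' {\em IEEE Trans. Inf. Theory}, vol.~63, pp.~4894--4927, 2017.

\bibitem{rush2021}
C.~Rush, K.~Hsieh, and R.~Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' {\em IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{hsieh2018}
K.~Hsieh, C.~Rush, and R.~Venkataramanan, ``Spatially coupled sparse regression codes: Design and state evolution analysis,'' in {\em Proc. IEEE Int. Symp. Inf. Theory}, 2018. arXiv:1801.01796.

\bibitem{milburn1989}
G.~J. Milburn, ``Quantum optical Fredkin gate,'' {\em Phys. Rev. Lett.}, vol.~62, pp.~2124--2127, 1989.

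\bibitem{vaidyanathan1993}
P.~P. Vaidyanathan, {\em Multirate Systems and Filter Banks}. Prentice Hall, 1993.

\bibitem{low2016}
G.~H. Low, T.~J. Yoder, and I.~L. Chuang, ``Methodology of resonant equiangular composite quantum gates,'' {\em Phys. Rev. X}, vol.~6, 041067, 2016.

\bibitem{mallat1993}
S.~Mallat and Z.~Zhang, ``Matching pursuits with time-frequency dictionaries,'' {\em IEEE Trans. Signal Process.}, vol.~41, pp.~3397--3415, 1993.

\bibitem{jarzyna2017}
M.~Jarzyna, ``Classical capacity per unit cost for quantum channels,'' {\em Phys. Rev. A}, vol.~96, 032340, 2017.

\bibitem{ding2019}
D.~Ding, D.~S. Pavlichin, and M.~M. Wilde, ``Quantum channel capacities per unit cost,'' {\em IEEE Trans. Inf. Theory}, vol.~65, pp.~418--435, 2019.

\bibitem{gao2015}
J.~Gao, ``Quantum union bounds for sequential projective measurements,'' {\em Phys. Rev. A}, vol.~92, 052331, 2015.

\bibitem{fazeli2022}
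A.~Fazeli, H.~H. Nguyen, and H.~Yanikomeroglu, ``Bit-interleaved coded energy-based modulation with iterative decoding,'' arXiv:2211.12655, 2022.

\bibitem{imai1977}
H.~Imai and S.~Hirakawa, ``A new multilevel coding method using error-correcting codes,'' {\em IEEE Trans. Inf. Theory}, vol.~23, pp.~371--377, 1977.

\bibitem{arikan2009}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' {\em IEEE Trans. Inf. Theory}, vol.~55, pp.~3051--3073, 2009.

\bibitem{mondelli2016}
M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors,'' {\em IEEE Trans. Inf. Theory}, vol.~62, pp.~6698--6712, 2016.

\bibitem{guruswami2015}
V.~Guruswami and P.~Xia, ``Polar codes: Speed of polarization and polynomial gap to capacity,'' {\em IEEE Trans. Inf. Theory}, vol.~61, pp.~3--16, 2015.

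\bibitem{renes2012}
J.~M. Renes, F.~Dupuis, and R.~Renner, ``Efficient polar coding of quantum information,'' {\em Phys. Rev. Lett.}, vol.~109, 050504, 2012.

\bibitem{bennett1973}
C.~H. Bennett, ``Logical reversibility of computation,'' {\em IBM J. Res. Dev.}, vol.~17, pp.~525--532, 1973.

\bibitem{reck1994}
M.~Reck, A.~Zeilinger, H.~J. Bernstein, and P.~Bertani, ``Experimental realization of any discrete unitary operator,'' {\em Phys. Rev. Lett.}, vol.~73, pp.~58--61, 1994.

\bibitem{shapiro2006}
J.~H. Shapiro, ``Single-photon Kerr nonlinearities do not help quantum computation,'' {\em Phys. Rev. A}, vol.~73, 062305, 2006.

\end{thebibliography}

\end{document}
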